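# Community Detection with a Low-Rank Connectivity Matrix: A Computational Transition at Size Ratio Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community detection is much better understood for few communities than for many. Qing's Distribution-Free Model allows the rank $K_0$ of the connectivity matrix to be smaller than the number $K$ of communities. This paper asks which of these numbers determines the separation that an efficient algorithm needs. The answer depends on whether the largest community can be twice as large as the smallest. Take Normal weights of unit variance and $K\le\sqrt n$ communities of comparable sizes, and let $\Delta$ be the least distance between expected adjacency rows of different communities. Existing polynomial-time guarantees require $\Delta^2\gtrsim K+\log n$. We prove that $\Delta^2\gtrsim K_0+\log n$ suffices when $n_{\max}<2n_{\min}$, with no condition on eigenvalues. When $n_{\max}=2n_{\min}$, even $\Delta^2\ge K^{1/2-\varepsilon}$ with $K_0=3$ does not suffice, assuming the $k$-partite hypergraph planted clique conjecture, although exhaustive search needs only $\Delta^2\gtrsim\log n$. For general sizes, we give an algorithm whose additional cost is $\sqrt{n\,n_{\max}}/n_{\min}$ up to a logarithm, and a conditional lower bound with the same exponent.

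## 1 Introduction

The Stochastic Blockmodel (SBM) [1] is the standard model for networks with communities, and spectral clustering is the standard way to fit it [2–4]. The Distribution-Free Model (DFM) of Qing [5] extends it to weighted networks by prescribing only the expected adjacency matrix.

DFM treats the number $K$ of communities and the rank $K_0$ of the connectivity matrix as separate parameters. They can be far apart, as happens when many groups are described by a few latent traits. However, the error bound in [5] involves a distance $\delta$ between rows of the eigenvector matrix, which that paper bounds only when $K_0=K$. General guarantees that avoid eigenvalues [2, 3, 6] do not improve when the rank is small. We determine how much a small rank helps.

The contributions are the following.

(i) If $n_{\max}<2n_{\min}$, a polynomial-time algorithm recovers all communities under a separation condition in which $K_0$ takes the place of $K$ (Theorem 1).

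(ii) For arbitrary sizes, a variant replaces the classical term $n/n_{\min}$ by $K_0+\sqrt{n\,n_{\max}}/n_{\min}$, up to a logarithm (Theorem 2).

(iii) A reduction from $k$-partite hypergraph planted clique shows that the square-root term has the right exponent, already for $K_0=3$ and $n_{\max}=2n_{\min}$ (Theorem 3). Thus allowing sizes in $[s,2s]$ instead of $[s,2s-1]$ raises the required separation by a polynomial factor.

(iv) Least squares has no such jump, so the transition is computational (Proposition 1).

Several ingredients come from earlier work. Removing a cluster and recomputing is used in [7, 8]. Averaging columns over clusters is used in [2, 9], and sample splitting in [2, 3]. The diagonal correction in Section 4 adapts the one in [10]. The reduction uses Gaussianization [11] and the rotations of Brennan and Bresler [12].

***Notations.*** We write $[n]=\{1,\dots,n\}$. For a matrix $M$, the transpose is $M'$, the spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $M(S,V)$ is a submatrix. Vector norms are Euclidean and projections are orthogonal. A variable $X$ is $\tau$-sub-Gaussian if $\mathbb E e^{sX}\le e^{s^2\tau^2/2}$ for all real $s$. We fix $\alpha>0$, and the constants $c,C,C_0,\dots,C_3$ in upper bounds depend only on $\alpha$.

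## 2 The model

The nodes are partitioned into $K\ge2$ communities $\mathcal C_1,\dots,\mathcal C_K$, with labels $\ell$ and membership matrix $Z\in\{0,1\}^{n\times K}$. The sizes $n_k$ have minimum $n_{\min}$ and maximum $n_{\max}$, and $\beta=n_{\max}/n_{\min}$. We observe the symmetric matrix
$$A=\Omega+E,\qquad \Omega=\rho ZPZ',\qquad \operatorname{rank}(P)=K_0 .$$
Here $P$ is real and symmetric with $\max|P(k,l)|=1$. The entries $E(i,j)$, $i\le j$, are independent with mean zero. Their laws are unknown and may all differ. The additive noise matrix of [5] is included in $E$.

**Assumption 1.** For some $0<\sigma\le\tau$, either

- (a) every $E(i,j)$ is $\tau$-sub-Gaussian and $\sigma=\tau$; or
- (b) every $E(i,j)$ satisfies $|E(i,j)|\le\tau$ and has variance at most $\sigma^2$.

In both cases the entries are $\tau$-sub-Gaussian.

**Assumption 2.** $n_{\min}\ge C_0\log^2n$, where $C_0$ is a sufficiently large constant.

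Following [2, 3], we measure separation by
$$\Delta=\min_{\ell(i)\ne\ell(j)}\|\Omega(i,:)-\Omega(j,:)\| .$$
The closest earlier results are these.

- For equal sizes, the error bound of [5] is at least of order $\sigma^2K_0K^2\log n/\Delta^2$. This follows because $\Delta$ is at least $\delta$ times the smallest nonzero singular value of $\Omega$.
- For Bernoulli edges, McSherry [2] obtains exact recovery when $\Delta^2\gtrsim\sigma^2K(n/n_{\min}+\log n)$.
- Vu [3] improves this to $\Delta^2\gtrsim\sigma^2n/n_{\min}+\log n$, for $K=o(\sqrt{n/\log n})$. He also treats rank-deficient matrices, under the same condition.
- The semidefinite relaxation of Giraud and Verzelen [6] likewise needs a signal-to-noise ratio of order $n/n_{\min}$.
- Lyzinski et al. [13] allow low rank, but require the nonzero eigenvalues to dominate the noise.

Since $n/n_{\min}\ge K$, three questions arise.

- **Q(1)** Can a polynomial-time algorithm pay for $K_0$ instead of $K$?
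- **Q(2)** What do unequal sizes cost?
- **Q(3)** Is that cost unavoidable, and is it statistical or computational?

## 3 Method: Peel and Average

Suppose first that an oracle reveals some communities, and let $S$ be the set of remaining nodes. Averaging the columns of each revealed community leaves $\Omega$ unchanged. On the rows in $S$, it reduces the spectral norm of the noise from order $\sqrt n$ to order $\sqrt{|S|+K}$. A rank-$K_0$ projection then separates most of the remaining communities, so the step can be repeated.

Without the oracle, we must recognise which clusters are single communities. We must also keep earlier decisions independent of the noise used to classify nodes. Counting solves the first problem, and the following split solves the second.

Put $T=\lceil\log_2n\rceil+1$ and $\pi=1/(10T)$. Send each node independently to $V_1$, $V_2$ or $V_3$ with probabilities $1/5$, $1/5$ and $2/5$, or to a *pilot set* $U_{a,t}$, where $a\in\{1,2\}$ and $t\in[T]$, with probability $\pi$ each. We call $a$ a *view* and write $b=3-a$. Define
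$$N_a=V_a\cup V_3\cup\bigcup_{t}U_{b,t},\qquad \eta=C_1\sqrt{\sigma^2K_0+\tau^2\log n}.$$
Then $N_1\cup N_2=[n]$ and $N_1\cap N_2=V_3$.

**Algorithm 1 (Peel and Average).**
*Input:* $A,K_0,\sigma,\tau,n_{\max}$. *Output:* the accepted sets.

Start with $S=[n]$. For $t=1,\dots,T$, while $S$ is nonempty, perform Steps 1–3 for $a=1,2$, and then Step 4.

1. Let $R_a$ be the projection of $\mathbb R^{V_a}$ that averages the coordinates within each accepted set and keeps the others. Let $\Pi_a$ project onto the top $K_0$ right singular vectors of $A(S\cap V_b,V_a)R_a$, or onto its row space if its rank is smaller. Break ties by a fixed rule.
2. Put $x_i=\Pi_aA(V_a,i)$ for $i\in S\cap(N_a\cup U_{a,t})$. The current *pilots* are the nodes of $S\cap U_{a,t}$.
3. Join two pilots if their points are within $4\eta$. Assign each $i\in S\cap N_a$ to the connected component of its nearest pilot. Let $\mathcal F_a$ be the resulting partition of $S\cap N_a$.
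4. Whenever $F_1\in\mathcal F_1$ and $F_2\in\mathcal F_2$ satisfy $F_1\cap V_3=F_2\cap V_3$ and $|F_1\cup F_2|\le n_{\max}$, accept $F_1\cup F_2$ and remove it from $S$.

Set
$$\Gamma=\sigma^2K_0+\tau^2\Big(\log n+\frac K{n_{\min}}\Big).$$
For a union $S$ of communities, compute $\Pi_a$ with the communities outside $S$ as the accepted sets. Write $\mu_k^a=\Omega(V_a,i)$ for $i\in\mathcal C_k$, and call $\Pi_a\mu_k^a$ the *centre* of $\mathcal C_k$. A community in $S$ is *clear in view $a$* if the other communities in $S$ with centres within $8\eta$ of its own have total size less than $n_{\max}/2$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\Delta^2\ge C_0\Gamma$. With probability at least $1-n^{-\alpha}$, for every nonempty union $S$ of communities, the communities that are clear in both views contain at least $|S|/2$ nodes.*

The next theorem answers Q(1).

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $n_{\max}<2n_{\min}$ and $\Delta^2\ge C_0\Gamma$, then Algorithm 1 returns exactly the communities with probability at least $1-n^{-\alpha}$. In particular, for $K\le\sqrt n$ it suffices that*
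$$\Delta^2\ge C(\sigma^2K_0+\tau^2\log n).$$

The algorithm computes $O(\log n)$ singular value decompositions. It is not given $K$, $P$ or $\Delta$.

**Example 1 (Normal weights).** Here $\sigma=\tau$. Take $K\le\sqrt n$ equal communities and $\Omega=\theta\theta'+\gamma zz'$. Let $z$ be $1$ on $\mathcal C_1$, $-1$ on $\mathcal C_2$ and $0$ elsewhere. Let $\theta$ be constant on each of $\mathcal C_1\cup\mathcal C_2,\mathcal C_3,\dots,\mathcal C_K$, with widely spaced values. The eigenvalue of $z$ has magnitude $\Delta\sqrt{n/(2K)}$, which is below the noise level $\sigma\sqrt n$ whenever $\Delta^2<2K\sigma^2$. Theorem 1 needs only $\Delta^2\gtrsim\sigma^2\log n$.

**Example 2 (Bernoulli edges).** Take $\tau=1$ and $\sigma^2=\rho$. For $\beta<2$ and $K\le\sqrt n$, the condition is $\Delta^2\gtrsim\rho K_0+\log n$. The condition in [3] is $\Delta^2\gtrsim\rho K+\log n$.

**Example 3 (signed networks with missing edges).** Suppose each $\pm1$ weight is kept independently with probability $p$. The result is a DFM with $\rho$ replaced by $p\rho$, and Assumption 1(b) holds with $\tau=2$ and $\sigma^2=p$.

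**Remark 1.** For $P=I$ and equal sizes, the Kesten–Stigum threshold is $\Delta^2=2\sigma^2K_0$. It is believed to be the computational threshold when $K\ll\sqrt n$ [14, 15]. So the term $\sigma^2K_0$ is expected to be necessary, although we do not prove this.

## 4 Unequal sizes

When $n_{\max}\ge2n_{\min}$, counting cannot distinguish one large community from two small ones. We use a local test instead.

Split $V_3$ by fair coin flips. Rename one half $V_0$, and let the other keep the name $V_3$. The nodes of $V_0$ are withheld from Algorithm 1 and provide the vectors $y_j=A(V_0,j)$ for $j\notin V_0$. Put $q=\lfloor6\beta\rfloor$.

**Test$(i,u,B)$**, for distinct nodes $i,u\notin V_0$ and a set $B$ disjoint from $V_0\cup\{i,u\}$:

1. For $j\in B$, let $J_j=\{l\notin V_0\cup\{i,u,j\}:\|y_l-y_j\|\le C_2\tau\sqrt n\}$, and put
$$\hat D_j=\max_{l\in J_j}\ \min_{l'\in J_j\setminus\{l\}}\langle y_j-y_l,\,y_j-y_{l'}\rangle ,$$
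with $\hat D_j=0$ if $|J_j|<2$.
2. Let $Y$ have rows $y_j'$, $j\in B$. Let $\Theta$ project onto the eigenvectors of the $\min(q,|B|)$ algebraically largest eigenvalues of $YY'-\operatorname{diag}(\hat D)$. Let $\Pi^\circ$ project onto the row space of $\Theta Y$.
3. Answer "same" if $\|\Pi^\circ(y_i-y_u)\|\le\eta^\circ:=C_3\tau\sqrt{q+\log n}$, and "different" otherwise.

**Algorithm 2.** Given also $n_{\min}$, run Algorithm 1 on $[n]\setminus V_0$, with Step 3 replaced as follows.

- Call a pilot $u$ *light* if at most $3\pi n_{\max}$ pilots have points within $6\eta$ of $x_u$.
- For each light pilot $u$, put $B(u)=\{j\in S\cap N_a:\|x_j-x_u\|\le4\eta\}$.
- Let $F(u)$ consist of those $i\in S\cap N_a$ for which $\|x_i-x_u\|\le2\eta$ and Test$(i,u,B(u)\setminus\{i\})$ answers "same". Put $\mathcal F_a=\{F(u):u\text{ light}\}$.

Run it again with $V_0$ and $V_3$ exchanged, and merge output sets that intersect.

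The separation condition is now
$$\Delta^2\ge C_0\left(\Gamma+\tau^2\sqrt{\frac n{n_{\min}}\Big(\frac{n_{\max}}{n_{\min}}+\log n\Big)}\right).\tag{1}$$

**Lemma 2.** *Let Assumptions 1 and 2 and condition (1) hold. Fix $V_0$ containing at least a sixth of every community and omitting at least a sixth. Fix $i,u,B$ such that the communities meeting $B$ have total size at most $6n_{\max}$, and $B$ contains at least $n_{\min}/6$ nodes from each of $\mathcal C_{\ell(i)}$ and $\mathcal C_{\ell(u)}$. Then Test$(i,u,B)$ correctly decides whether $\ell(i)=\ell(u)$ with probability at least $1-n^{-\alpha}$.*

This is the order that the mixture bounds of [6, 10] give for $O(n_{\max})$ points in dimension $n$. A separate argument is needed because $B$ may contain arbitrarily small fragments of communities.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (1), Algorithm 2 runs in polynomial time and returns exactly the communities with probability at least $1-n^{-\alpha}$.*

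The right side of (1) is always $O(\tau^2(n/n_{\min}+\log n))$. When $\sigma\asymp\tau$, it is therefore never of larger order than the condition in [3]. For bounded $\beta$, the new term is of order $\tau^2\sqrt{K\log n}$.

## 5 The cost of unequal sizes is computational

In the $k$-partite hypergraph planted clique problem, $N$ vertices are divided into $k$ known parts of equal size. Under the null hypothesis, each $s$-set is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly from each part, and all $s$-sets of these vertices become hyperedges.

**Conjecture 1** (Brennan and Bresler [12, Conjecture 2.3]). *For fixed $s\ge3$ and $k=o(\sqrt N)$, no randomized polynomial-time test has both error probabilities tending to zero.*

Reductions may use real arithmetic and sample Normal variables.

**Theorem 3.** *Assume Conjecture 1. Fix $\varepsilon\in(0,1)$ and rationals $\gamma_1,\gamma_2$ with $0<\gamma_2/2<\gamma_1\le\gamma_2<1$. Along a sequence $n\to\infty$, there are families $\mathcal H_n$ of DFMs with Normal weights of unit variance such that*
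$$K_0=3,\qquad n_{\max}=(n/2)^{\gamma_2},\qquad n^{\gamma_1-\varepsilon}\le n_{\min}\le n^{\gamma_1},\qquad \Delta^2\ge n^{-\varepsilon}\frac{\sqrt{n\,n_{\max}}}{n_{\min}},$$
*and no randomized polynomial-time algorithm recovers the communities with probability tending to one uniformly over $\mathcal H_n$. This holds even if $K$, $\Delta$ and the list of sizes are given. If $\gamma_1=\gamma_2$, then $n_{\max}=2n_{\min}$ exactly.*

For a partition $z$ of $[n]$, let $R_z$ be the projection that averages within its parts.

**Proposition 1.** *Let Assumption 1 hold, and let $\Delta^2\ge C_0\beta\tau^2(\log n+K/n_{\min})$. With probability at least $1-n^{-\alpha}$, the true partition uniquely minimizes $\|A-R_zAR_z\|_F$ among partitions into $K$ parts with sizes in $[n_{\min},n_{\max}]$.*

For Normal weights, bounded $\beta$ and $K\le\sqrt n$, the results are as follows.

| Setting | Sufficient order of $\Delta^2/\sigma^2$ |
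|---|---|
| Exhaustive search | $\log n$ |
| Polynomial time, $\beta<2$ | $K_0+\log n$ |
| Polynomial time, $\beta\ge2$ | $K_0+\log n+\sqrt{K\log n}$ |

Under Conjecture 1, the exponent of $K$ in the last row cannot be lowered.

## 6 Conclusions

When all sizes differ by less than a factor of two, the rank of the connectivity matrix can replace the number of communities in the separation condition. At ratio two, a dependence on $\sqrt K$ returns in the worst case, for computational reasons only.

Some questions remain. We do not claim that the term $K/n_{\min}$ is optimal; for comparable sizes it matters only when $K\gg\sqrt n$. The last term of (1) involves $\tau$ rather than $\sigma$, which is wasteful for sparse networks. Theorem 3 is conditional and concerns Normal weights, and a reduction from ordinary planted clique would be desirable. The algorithms have not been tested numerically.

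## Appendix A: Proofs

An event holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any prescribed power of $1/n$ by enlarging the constants. We intersect only polynomially many such events. The constants $C_1,C_2,C_3$ are chosen first, and $C_0$ last.

For $\lambda\ge1$, each of the following standard bounds fails with probability at most $2e^{-\lambda}$.

- **(F1)** Let $G$ have $d$ rows and independent $\tau$-sub-Gaussian entries, and let $R$ be a fixed projection of rank $r$. Then $\|GR\|^2\le C\tau^2(d+r+\lambda)$. This is the net argument of [16, Theorem 4.4.5], applied on the range of $R$.
- **(F2)** A convex 1-Lipschitz function $f$ of independent variables in $[-\tau,\tau]$ satisfies $f\le\mathbb Ef+C\tau\sqrt\lambda$ [17, Theorem 6.10].
- **(F3)** A matrix with at most $m\le n$ rows and columns, and independent centred entries as in Assumption 1(b), has norm at most $C(\sigma\sqrt m+\tau\sqrt{\lambda+\log n})$ [18, Corollary 3.12 and Remark 3.13].
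- **(F4)** If $e$ has independent $\tau$-sub-Gaussian coordinates and $L$ is fixed, then $|e'Le-\mathbb Ee'Le|\le C\tau^2(\|L\|_F\sqrt\lambda+\|L\|\lambda)$ [16, Theorem 6.2.1].

By Assumption 2 and Chernoff's bound, w.h.p.
$$|\mathcal C_k\cap V_j|\ge n_k/6,\qquad \pi n_k/2\le|\mathcal C_k\cap U_{a,t}|\le2\pi n_k\tag{2}$$
for all $k,a,t$ and all groups $V_j$ in use. We condition on such a split. In particular, $\|\mu_k^a-\mu_l^a\|^2\ge\Delta^2/6$ for $k\ne l$.

### A.1 Proof of Lemma 1

Fix $S$ and $a$, and put $m=|S|$. The matrix in Step 1 is $M+G$, where
$$M=\Omega(S\cap V_b,V_a),\qquad G=E(S\cap V_b,V_a)R_a,$$
because $MR_a=M$.

*Noise.* We claim that w.h.p., simultaneously for all $S$ and $a$,
$$\|G\|^2\le C\big(\sigma^2m+\tau^2(K+\log n)\big).\tag{3}$$
Take $\lambda=C(K+\log n)$, which pays for a union bound over the $2^K$ choices of $S$. Under Assumption 1(a), the claim follows from (F1), since $R_a$ has rank at most $m+K$.

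Under Assumption 1(b), write $R_a=R^{(1)}+R^{(2)}$. Here $R^{(1)}$ keeps the coordinates in $S\cap V_a$, and $R^{(2)}$ has rank at most $K$. The contribution of $R^{(1)}$ is bounded by (F3). For a unit vector $v$, the function $\|E(S\cap V_b,V_a)v\|$ is convex and 1-Lipschitz in the entries, and its mean is at most $\sigma\sqrt m$. Apply (F2) on a $1/2$-net of the unit sphere of the range of $R^{(2)}$, with at most $5^K$ points. This proves (3).

*Projection error.* Since $\operatorname{rank}M\le K_0$, the $(K_0+1)$-st singular value of $M+G$ is at most $\|G\|$. Hence $\|M(I-\Pi_a)\|\le2\|G\|$. Also $\operatorname{rank}M\le m/n_{\min}$, as $M$ has at most that many distinct rows. By (2) and (3),
$$\sum_{\mathcal C_k\subseteq S}\frac{n_k}6\|(I-\Pi_a)\mu_k^a\|^2\le\|M(I-\Pi_a)\|_F^2\le4\min\Big(K_0,\frac m{n_{\min}}\Big)\|G\|^2\le Cm\Gamma .$$

*Counting.* Call $\mathcal C_k\subseteq S$ *good* if $\|(I-\Pi_a)\mu_k^a\|\le\Delta/10$, and *bad* otherwise. For large $C_0$, the bad communities contain at most $m/12$ nodes, and $\Delta\ge100\eta$. Two good centres are at distance at least $\Delta/\sqrt6-\Delta/5>20\eta$. The balls of radius $8\eta$ around good centres are therefore disjoint.

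If a good community is not clear, its ball contains the centres of bad communities of total size at least $n_{\max}/2$. There are thus at most $m/(6n_{\max})$ such good communities, containing at most $m/6$ nodes. So at most $m/4$ nodes lie in communities that are not clear in view $a$. Summing over the two views proves the lemma. ∎

### A.2 Proof of Theorem 1

*An ideal run.* Using the true labels, we define unions of communities $S_1=[n]\supseteq S_2\supseteq\cdots$. Given $S_t$, perform Steps 1 and 2 with the communities outside $S_t$ as the accepted sets. Call a community *selected in view $a$* if its pilots form, by themselves, a connected component of the pilot graph. Obtain $S_{t+1}$ by removing the communities selected in both views.

By induction, $S_t$ and the projections of round $t$ are functions of
$$A(V_1,V_2),\qquad A(V_1,U_{1,t'}),\qquad A(V_2,U_{2,t'})\qquad(t'<t).$$
For $i\in N_a\cup U_{a,t}$, the vector $E(V_a,i)$ shares no entry with these blocks or their transposes. It is therefore independent of $\Pi_a$, and its coordinates are independent. Conditionally on $\Pi_a$, we have $\mathbb E\|\Pi_aE(V_a,i)\|\le\sigma\sqrt{K_0}$. By (F1) with $d=1$, or by (F2), w.h.p.
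$$\text{every point }x_i\text{ of the ideal run is within }\eta\text{ of its community's centre.}\tag{4}$$
Assume (4) and the conclusion of Lemma 1.

*The ideal run terminates.* Every community in $S_t$ has pilots, by (2). They are within $2\eta$ of each other, so they lie in one component. Since $n_{\max}/2<n_{\min}$, a clear community has no other centre within $8\eta$ of its own. Its pilots are then more than $6\eta$ from all other pilots, so it is selected. Lemma 1 gives $|S_{t+1}|\le|S_t|/2$, and hence $S_{T+1}=\varnothing$.

*The algorithm follows the ideal run.* Suppose the two agree before round $t$. A node $i\in S_t\cap N_a$ is within $2\eta$ of a pilot $u$ of its own community. Its nearest pilot is therefore within $4\eta$ of $u$, and $i$ is assigned to the component of $u$. So each member of $\mathcal F_a$ is the intersection with $N_a$ of the union of communities represented in one component.

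Every community meets $V_3$. Thus $F_1\cap V_3=F_2\cap V_3$ holds exactly when the two unions coincide, and then $F_1\cup F_2$ is that whole union. Since $n_{\max}<2n_{\min}$, its size is at most $n_{\max}$ exactly when it is a single community. Step 4 therefore accepts precisely the communities selected in both views. ∎

### A.3 Proof of Lemma 2

Write $y_j=\nu_j+e_j$ with $\nu_j=\mathbb Ey_j$, and put $D_j=\mathbb E\|e_j\|^2\le\tau^2n$. All coordinates of all the $e_j$, $j\notin V_0$, are independent.

*The diagonal.* By (F1), w.h.p. $\|e_j\|\le C_2\tau\sqrt n/2$ for all $j$. Then $J_j$ contains at least two nodes of the community of $j$, and every $l\in J_j$ satisfies $\|\nu_l-\nu_j\|\le2C_2\tau\sqrt n$. W.h.p., for all distinct $j,l,l'$ such that $l$ and $l'$ satisfy this deterministic bound,
$$\big|\langle y_j-y_l,y_j-y_{l'}\rangle-D_j-\langle\nu_j-\nu_l,\nu_j-\nu_{l'}\rangle\big|\le C\tau^2\sqrt{n\log n}.$$
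Indeed, the terms linear in the noise are $C\tau^2\sqrt n$-sub-Gaussian, and (F4) controls the quadratic term, whose mean is $D_j$.

The last inner product vanishes if $l$ or $l'$ lies in the community of $j$. Choosing such an $l$ bounds $\hat D_j$ from below. Choosing such an $l'$ for each $l$ bounds it from above. Hence $|\hat D_j-D_j|\le C\tau^2\sqrt{n\log n}$.

*The Gram matrix.* Write $Y=M+G$ with $M=\mathbb EY$. Let $Q$ project onto the row space of $M$, whose dimension is at most $\min(q,|B|)$. Recall that $|B|\le6n_{\max}$ and $\log n\le n_{\max}\le n$.

Apply (F4) to $\|G'v\|^2$ with $\lambda=Cn_{\max}$, for $v$ in a $1/4$-net of the unit sphere of $\mathbb R^B$. Together with (F1), this gives w.h.p.
$$\|GG'-\operatorname{diag}(D)\|\le C\tau^2\sqrt{n\,n_{\max}},\qquad\|G\|^2\le C\tau^2n,\qquad\|GQ\|^2\le C\tau^2n_{\max}.$$
Put $H=YY'-\operatorname{diag}(\hat D)$. Since $YY'=YQY'+GG'-GQG'$, for a suitable $\kappa=C\tau^2\sqrt{n\,n_{\max}}$ we have
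$$\|H-YQY'\|\le\kappa,\qquad\|GQ\|^2\le\kappa .$$
The matrix $YQY'$ is positive semidefinite of rank at most $q$. By Weyl's inequality, $(I-\Theta)H(I-\Theta)\preceq\kappa I$. Therefore
$$\|(I-\Theta)YQ\|^2\le2\kappa.\tag{5}$$

*The decision.* The projection $\Pi^\circ$ has rank at most $q$ and is independent of $y_i$ and $y_u$. By (F1), w.h.p. $\|\Pi^\circ(e_i-e_u)\|\le\eta^\circ$. This settles the case $\ell(i)=\ell(u)$.

Otherwise put $\phi=\nu_i-\nu_u$, so that $\|\phi\|^2\ge\Delta^2/6$. Let $w\in\mathbb R^B$ be the uniform probability vector on $B\cap\mathcal C_{\ell(i)}$ minus the one on $B\cap\mathcal C_{\ell(u)}$. Then $M'w=\phi$ and $\|w\|^2\le12/n_{\min}$. The vector $v=Y'\Theta w$ lies in the range of $\Pi^\circ$, and
$$Qv-\phi=QG'w-QY'(I-\Theta)w,\qquad(I-Q)v=(I-Q)G'\Theta w .$$
By (5) and (1), the first vector has norm at most $3\sqrt{12\kappa/n_{\min}}\le\|\phi\|/2$. The second has norm at most $C\tau\sqrt{n/n_{\min}}$. Since $Q\phi=\phi$,
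$$\|\Pi^\circ\phi\|\ge\frac{\langle v,\phi\rangle}{\|v\|}\ge\frac{\|\phi\|^2/2}{3\|\phi\|/2+C\tau\sqrt{n/n_{\min}}}\ge c\min\Big(\Delta,\ \frac{\Delta^2}{\tau\sqrt{n/n_{\min}}}\Big).$$
By (1) and $\beta\le\sqrt{\beta n/n_{\min}}$, this exceeds $2\eta^\circ$. The test therefore answers "different". ∎

### A.4 Proof of Theorem 2

Define the ideal run as in A.2, but call a community selected in view $a$ if it contains a light pilot. Selection again depends only on the labels and the pilots' points. So (4) and the conclusion of Lemma 1 hold w.h.p., and we assume both.

Let $u$ be a pilot of a clear community. Any pilot within $6\eta$ of $x_u$ belongs to a community whose centre is within $8\eta$ of the centre of $\mathcal C_{\ell(u)}$. These communities, including $\mathcal C_{\ell(u)}$, have total size less than $3n_{\max}/2$. By (2), $u$ is light. Hence $|S_{t+1}|\le|S_t|/2$, and the ideal run terminates.

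Now let $u$ be any light pilot. If a community meets $B(u)$, all its pilots are within $6\eta$ of $x_u$. By (2), the communities meeting $B(u)$ have total size at most $6n_{\max}$. If $i\in S_t\cap N_a$ and $\|x_i-x_u\|\le2\eta$, then $B(u)$ contains both $\mathcal C_{\ell(i)}\cap N_a$ and $\mathcal C_{\ell(u)}\cap N_a$. Each of these has at least $n_{\min}/3$ nodes. Thus every test called along the ideal run satisfies the hypotheses of Lemma 2.

The ideal run and the sets $B(u)$ use no entry with an index in $V_0$. We may therefore condition on them and apply Lemma 2 to the at most $2Tn^2$ tests. W.h.p. all are correct. Every node of $\mathcal C_{\ell(u)}\cap N_a$ is within $2\eta$ of $u$, so $F(u)=\mathcal C_{\ell(u)}\cap N_a$ for every light $u$.

By induction, Step 4 accepts exactly the sets $\mathcal C_k\setminus V_0$ for the communities selected in both views. The first run thus returns all sets $\mathcal C_k\setminus V_0$, and likewise the second returns all sets $\mathcal C_k\setminus V_3$. Each community meets $V_1$, so merging recovers the partition. ∎

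### A.5 Proof of Theorem 3

Choose integers $g_1,g_2\ge1$ and $g_3\ge0$, with sum $g$, such that
$$g_1/g=1-\gamma_2,\qquad g_2/g=2\gamma_1-\gamma_2,\qquad g_3/g=2(\gamma_2-\gamma_1).$$
Let $L$ run through the powers of two, and put $s=2g$, $k=\lfloor L^{1-\varepsilon/2}\rfloor$ and $d=kL$. Start from an $s$-uniform instance with $sk$ parts of size $L-1$. Its clique size $sk$ is $o(\sqrt N)$, so Conjecture 1 applies. Divide the parts into $s$ groups of $k$. The hyperedges with one vertex in each group form a binary tensor of order $s$.

*Step 1: Normal entries.* Put $\mu^2=1/(8(s+1)\log d)$, and let $\varphi_\mu$ be the density of $N(\mu,1)$. Replace each $1$ by a draw from $\varphi_\mu$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling from $\varphi_0$.

The function $2\varphi_0-\varphi_\mu$ is negative only beyond $\mu^{-1}\log2+\mu/2$. For large $d$, its negative part has mass at most $e^{-1/(8\mu^2)}=d^{-s-1}$. A fair bit is therefore mapped within $d^{-s-1}$ of $N(0,1)$ in total variation.

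Add one dummy index to every part, and fill the new entries with independent $N(0,1)$ variables. Under the alternative, conditionally on the clique, the tensor is within $1/d$ in total variation of
$$\mu\,v_1\otimes\cdots\otimes v_s+W.$$
Here $W$ has independent $N(0,1)$ entries, and $v_j\in\{0,1\}^d$ has exactly one $1$ in each part, at a non-dummy index.

*Step 2: rotation.* Take an orthogonal $L\times L$ Hadamard matrix, with entries $\pm L^{-1/2}$, whose constant column corresponds to the dummy index. Apply it to every part in the modes $j$ and $g+j$, for $g_1<j\le g_1+g_2$. The law of $W$ is unchanged. Each rotated $v_j$ has entries $\pm L^{-1/2}$, with both signs equally frequent, and still $\|v_j\|^2=k$.

*Step 3: the network.* Flatten the tensor to a $d^g\times d^g$ matrix with mean $\mu\xi\zeta'$, where
$$\xi=v_1\otimes\cdots\otimes v_g,\qquad\zeta=v_{g+1}\otimes\cdots\otimes v_{2g}.$$
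Use it as the off-diagonal block of a symmetric matrix on $n=2d^g$ nodes. Fill the diagonal blocks with fresh symmetric $N(0,1)$ noise, and extend $\xi$ and $\zeta$ by zero to $\mathbb R^n$.

A *cell* is the set of all nodes on one side with given first $g_1$ coordinates. Number the cells $1,\dots,2d^{g_1}$, let $\theta_i$ be the number of the cell containing $i$, and add $\theta\theta'$. The mean becomes
$$\Omega=\theta\theta'+\mu(\xi\zeta'+\zeta\xi').$$
Let $\mathcal H_n$ consist of these models as the clique varies, with the classes of identical rows as communities. The vectors $\xi$ and $\zeta$ have disjoint supports and sum to zero on every cell. So $\theta,\xi,\zeta$ are orthogonal, and $K_0=3$.

*Sizes and separation.* Rows of $\Omega$ in different cells are at distance at least $\sqrt n-2\mu k^{g/2}\ge\sqrt n/2$ for large $L$. Within a cell, the communities are the level sets of $\xi+\zeta$.

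Call a cell *active* if its $g_1$ coordinates are all clique vertices. An inactive cell is one community, of size $d^{g_2+g_3}$. An active cell contains two communities of size $d^{g_2}k^{g_3}/2$, on which $\xi+\zeta=\pm L^{-g_2/2}$. If $g_3>0$, it also contains a larger one on which $\xi+\zeta=0$. Therefore
$$n_{\max}=d^{g_2+g_3},\qquad n_{\min}=\tfrac12d^{g_2}k^{g_3},\qquad\Delta^2\ge\mu^2k^gL^{-g_2}.$$
The list of sizes and the value of $\Delta$ do not depend on the clique. If $\gamma_1=\gamma_2$, then $g_3=0$ and $n_{\max}=2n_{\min}$. The stated size bounds follow from $d^{1/2-\varepsilon/2}\le k\le d^{1/2}$. Finally,
$$\frac{\sqrt{n\,n_{\max}}}{n_{\min}}=2\sqrt2\,d^{g_1/2}L^{g_3}\le2\sqrt2\,L^{g_1+g_3},\qquad\Delta^2\ge2^{-g}\mu^2L^{g_1+g_3-g\varepsilon/2}.$$
Since $n\ge L^g$ and $\mu^{-2}=O(\log n)$, the stated bound on $\Delta^2$ holds for large $L$.

*The test.* Run a proposed recovery algorithm on this network, stopping at its polynomial time bound. List the first coordinates of the cells on the first side that its output splits. Reject the null hypothesis if they are $k$ vertices spanning a clique in the original hypergraph.

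Under the alternative, exact recovery splits precisely the active cells. The list is then the set of clique vertices in the first group, so the test rejects with probability $1-o(1)$. Under the null hypothesis, a $k$-clique exists with probability at most $N^k2^{-\binom ks}=o(1)$. This contradicts Conjecture 1. ∎

### A.6 Proof of Proposition 1

Let $R_*$ be the projection for the true partition. Let $z=\{D_1,\dots,D_K\}$ be another admissible partition, labelled so as to minimize the number $h\ge1$ of mislabelled nodes. Put $X=\Omega-R_z\Omega R_z$ and $\mathcal L=R_z\otimes R_z-R_*\otimes R_*$. Then
$$\|A-R_zAR_z\|_F^2-\|A-R_*AR_*\|_F^2=\|X\|_F^2+2\langle E,X\rangle-\langle E,\mathcal LE\rangle.\tag{6}$$

*Signal.* In each part, choose a most frequent community. Let $h_0$ count the nodes outside the chosen community of their part. At most $h_0/n_{\min}$ communities are never chosen. Match every other community to one part that chose it. The unmatched parts contain at most $\beta h_0$ nodes, so $h\le2\beta h_0$. Hence
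$$\|X\|_F^2\ge\|(I-R_z)\Omega\|_F^2=\sum_k\frac1{2|D_k|}\sum_{i,j\in D_k}\|\Omega(i,:)-\Omega(j,:)\|^2\ge\frac{h_0\Delta^2}2\ge\frac{h\Delta^2}{4\beta}.$$

*Noise.* Since $\sum_k|\mathcal C_k\triangle D_k|=2h$,
$$\|R_z-R_*\|_F^2\le2\sum_k\Big(1-\frac{|\mathcal C_k\cap D_k|^2}{|\mathcal C_k||D_k|}\Big)\le\frac{4h}{n_{\min}},\qquad\sum_i|R_z(i,i)-R_*(i,i)|\le\frac{3h}{n_{\min}}.$$
Put $r=Kh/n_{\min}$. Both projections have trace $K$, so $\|\mathcal L\|_F^2\le16r$, and also $\|\mathcal L\|\le1$. For any projection $R$,
$$\mathbb E\langle E,RER\rangle=\sum_{i,j}\operatorname{Var}(E(i,j))\big(R(i,i)R(j,j)+\mathbf 1_{i\ne j}R(i,j)^2\big).$$
The two bounds above and the Cauchy–Schwarz inequality give $|\mathbb E\langle E,\mathcal LE\rangle|\le\tau^2(6r+4\sqrt r)$.

There are at most $n^{2h}$ partitions with a given $h$. Take $\lambda=Ch\log n$. Apply (F4) to $\langle E,\mathcal LE\rangle$, viewed as a quadratic form in the upper-triangular entries of $E$, and apply the sub-Gaussian tail bound to $\langle E,X\rangle$. Summing over $h$, w.h.p. every $z$ satisfies
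$$2|\langle E,X\rangle|+|\langle E,\mathcal LE\rangle|\le\tfrac12\|X\|_F^2+C\tau^2h\Big(\log n+\frac K{n_{\min}}\Big).$$
For large $C_0$, expression (6) is therefore positive for every admissible $z$ other than the true partition. ∎
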